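# The exact minimax price of a rough response propensity in sampling from a large frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting for unit nonresponse requires response probabilities, which are rarely known. We determine the cost of not knowing them when the sampling design is chosen together with the estimator. The study variable is fixed and arbitrary, with population fourth moment at most one. Units respond independently, with a propensity that is an unknown function of $d$ auxiliary variables recorded on the frame. This function is at least $\lambda\in(0,1)$ and has Hölder smoothness $\beta<d/2$, a range in which simple random sampling does not permit root-$n$ estimation. For frames of $N$ units that are not too concentrated, an expected sample size $n=o(N^{2\beta/d})$ and $W$ waves of fieldwork, we prove that the minimax mean square error is asymptotically $1/\{n\,c_W(\lambda)\}$. The function $c_W$ is explicit and depends on neither $\beta$ nor $d$. With known propensities the corresponding value is $1/(n\lambda)$. The ratio of the two lies strictly between 1 and 5/2 and tends to 1 geometrically in $W$. For one wave and $\lambda=1/2$ it equals $1.839\ldots$, and every asymptotically minimax design puts about 35% of its sample in closely matched pairs and 65% in triples. One set of weights, common to all study variables, comes arbitrarily close to the bound.

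**Key Words:** efficiency bound, matched substitutes, minimax strategy, propensity weighting, unit nonresponse.

## 1 INTRODUCTION

Survey organizations usually compensate for unit nonresponse by inflating the weights of the respondents. Under the quasi-randomization approach of Oh and Scheuren (1983), the study variables are fixed and only the response process is modeled, so that one set of weights can serve the whole survey. Kim and Kim (2007) give the theory for parametric response models.

Giommi (1984) avoided a parametric model by kernel smoothing, and Da Silva and Opsomer (2006, 2008) studied kernel and local polynomial versions of this procedure. For a smooth propensity in one auxiliary variable, and a study variable restricted only by moment conditions, they obtained an error bound of order $(nh)^{-1/2}$, where $h$ is the bandwidth. They regarded the loss relative to $n^{-1/2}$ as the price of leaving the propensity unspecified. Design-based inference with flexibly estimated propensities remains difficult; see the review of Dagdoug and Haziza (2026) and the confidence sets of Heng, Shen and Guo (2026).

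How large must that price be? For independent observations, Robins et al. (2009) showed that root-$n$ estimation is impossible when the smoothness indices of the propensity and of the outcome regression add up to less than $d/2$. With an arbitrary study variable, this already excludes a Lipschitz propensity in three auxiliary variables. A survey statistician, however, also chooses the sample. Minimax strategies under full response are studied by Bickel and Lehmann (1981) and Aronow and Lopatto (2026). Efficiency bounds for dependent designs are given by Armstrong (2022) and Chiba and Morikawa (2026). These bounds have the classical form, in which the design enters through first-order selection probabilities.

In this report we find the exact asymptotic minimax risk over all designs and estimators, for smoothness $\beta<d/2$ and a large, not too concentrated frame on which the auxiliary variables are known. The root-$n$ rate is attainable, but the classical variance bound is not attainable with any fixed number of waves of fieldwork. In the bound that replaces it, the response probability $\lambda$ gives way to a smaller effective response probability $c_W(\lambda)$. To our knowledge this bound is new.

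Several ingredients have precedents. Selecting similar units to stand in for nonrespondents is the practice of substitution (Rubin and Zanutto 2002; Nishimura 2015). The work closest to our weights is that of Lee and Weidner (2021). They pool a few units with identical covariates, using polynomials centered at a reference propensity, to bound treatment effects in a given sample. Removing bias to high order follows Robins et al. (2008), Mackey, Syrgkanis and Zadik (2018) and Bonhomme, Jochmans and Weidner (2024). We also use the design duality of Elfving (1952), the maximum-volume bases of Awerbuch and Kleinberg (2008), and a randomized correction in the spirit of Rhee and Glynn (2015). Our least favorable populations are built from random bumps, as in Robins et al. (2009).

Section 2 defines the problem, the constant $c_W$ and the proposed strategy. Section 3 states the results. The Appendix contains the assumptions, the proofs and the supporting lemmas.

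## 2 WEIGHTING WITHIN MATCHED GROUPS

Let $U=\{1,\dots,N\}$ be a population whose frame lists a vector $x_i\in[0,1]^d$ for each unit. The target is $\bar y=N^{-1}\sum_{i\in U}y_i$. The response indicators $R_i$ are independent, with

$$\Pr\{R_i=1\}=\phi(x_i)\equiv\phi_i. \tag{1}$$

The vector $y$ belongs to $\mathcal Y=\{y:N^{-1}\sum_i y_i^4\le1\}$. The function $\phi$ belongs to a Hölder class $\Phi$ of smoothness $\beta$ with values in $[\lambda,1]$, where $0<\lambda<1$. Throughout, $q=1-\lambda$.

A *design with $W$ waves* selects $W$ disjoint sets of units in turn, and $(R_i,R_iy_i)$ is observed for every selected unit. Each set may depend on the frame, on external randomization and on all data from earlier waves. Thus $W=1$ gives the usual sampling designs $p(s)$. A *strategy* is a design together with an estimator $\hat y$, which may be any function of the data and the randomization. It has *budget* $n$ if the expected number of selected units is at most $n$ for all $(y,\phi)$. The minimax risk is

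$$\mathcal R_W=\inf\ \sup_{y\in\mathcal Y,\ \phi\in\Phi}\mathrm E(\hat y-\bar y)^2, \tag{2}$$

where the infimum runs over strategies with $W$ waves and budget $n$.

The limit of $n\mathcal R_W$ is described by rules for working through a list of similar units. A *plan* is a vector of integers $\tau=(M_1,\dots,M_W)$ with $0=M_0\le M_1\le\dots\le M_W$ and $M_W\ge1$. In wave $j$ it approaches units $M_{j-1}+1,\dots,M_j$ of the list, provided that nobody has responded so far. Its *record* is the resulting sequence of response indicators, which has length $T$ and contains $S$ ones. If all propensities equal $\lambda$, the expectation of $T$ is

$$e_\tau=\sum_{j=1}^W(M_j-M_{j-1})\,q^{M_{j-1}}\ \ge 1 .$$

For real $t$, define

$$H_M(t)=1-q^M\Big(1+\frac{tM}{q}\Big)^2,\qquad J_\tau(t)=\frac{t^2}{\lambda q}+\frac{H_{M_W}(t)}{e_\tau}, \tag{3}$$

and

$$c_W(\lambda)=\inf_{t\in\mathbb R}\ \sup_\tau J_\tau(t). \tag{4}$$

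For $W=1$ a plan is just a cluster size $M$, with $e_\tau=M$, and we write $J_M$.

To interpret (4), suppose that the units on a list share a value $Y=\pm1$ with mean $\theta$, and respond with probability $\lambda-t\theta Y$. Then $J_\tau(t)$ is the Fisher information at $\theta=0$ per unit approached. Nature chooses $t$ and the statistician chooses $\tau$. Since $J_1(t)=(\lambda-t)^2/\lambda$, nature can make isolated units uninformative.

We now describe a strategy that approaches this bound. Fix small constants $\delta,\eta\in(0,1/2)$. Put $\alpha=\min(\beta,1)/(8d)$ and fix an integer $K>1/(2\alpha)$. Lemma 1 constructs finitely many plans $\tau$, rates $r_\tau>0$ and functions $f_\tau$ of the record, vanishing when $S=0$, such that

$$\sum_\tau r_\tau e_\tau=1,\qquad \sum_\tau r_\tau \mathrm E_\psi f_\tau=1+O(|\psi-\lambda|^K),\qquad \sum_\tau r_\tau \mathrm E_\lambda f_\tau^2\le\frac1{c_W(\lambda)}+\delta. \tag{5}$$

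Here $\mathrm E_\psi$ refers to a list with common propensity $\psi\in[0,1]$. Let $G$ be one more than the largest $M_W$ among these plans.

*Step 1: pilot.* Partition $[0,1]^d$ into equal dyadic cubes, whose number is of order $n^{1/8}$. In the first wave, select $\lceil n^{1/8}\rceil$ fixed units from each of these pilot cubes, or all its units if it has fewer. For a non-pilot unit $i$, let $\hat\phi_i$ be the larger of $\lambda$ and the pilot response rate in its cube. Retain a response of unit $i$ with probability $\lambda/\hat\phi_i$, independently across units, and let $Z_i$ indicate a retained response. Given the pilot, the $Z_i$ are independent with means $\psi_i=\lambda\phi_i/\hat\phi_i$.

*Step 2: groups.* Using only the frame, arrange nearly all non-pilot units into disjoint groups $g$ of size $G$, as in Lemma 2. Each $j\in g$ receives a reference set $B_j$ of boundedly many non-pilot units. These $G$ sets are disjoint from one another and from $g$. Together with $g$, they lie in a cube of side $h_g$ inside one pilot cube. For $i,j\in g$ there are known coefficients $b_{ijl}$ with

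$$\sum_{l\in B_j}|b_{ijl}|\le\eta,\qquad \Big|\phi_i-\phi_j-\sum_{l\in B_j}b_{ijl}\phi_l\Big|\le Ch_g^\beta\quad\text{for all }\phi\in\Phi. \tag{6}$$

When $\beta\le1$, the coefficients are zero and the reference sets can be omitted.

*Step 3: selection.* Let $n'=(1-\delta)n$. Independently across groups, select $g$ with plan $\tau$ with probability $n'r_\tau G/N$. For a selected group, draw a uniformly random ordering and an independent Bernoulli($\eta$) variable $\xi_g$. If $\xi_g=0$, run the plan on the ordered group, counting only retained responses. If $\xi_g=1$, approach the whole group and its reference sets in the first wave. A unit needed by several groups is approached only once.

*Step 4: weights.* Apply the plan to the ordered values $Z=(Z_j)_{j\in g}$. Let $u_i=f_\tau/S$ if $i$ is one of the $S$ retained respondents in the record, and $u_i=0$ otherwise. As a function on $\{0,1\}^G$, $u_i$ vanishes when $Z_i=0$. Hence $u_i=Z_iQ_i(Z)$ for a unique multilinear polynomial $Q_i$ in the coordinates $j\ne i$. With $\zeta_{ij}=\sum_{l\in B_j}b_{ijl}Z_l$ and $\zeta_i=(\zeta_{ij})_{j\in g}$, set

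$$w_i=Z_i\Big[Q_i(Z)+\frac{\xi_g}{\eta}\big\{Q_i(Z+\zeta_i)-Q_i(Z)\big\}\Big]. \tag{7}$$

When $\xi_g=0$ this equals $u_i$, so $w_i$ can always be computed from the data.

Let $X_g=\sum_{i\in g}w_iy_i$ for a selected group, and $X_g=0$ otherwise. The estimator and its variance estimator are

$$\hat y_w=\frac1{n'}\sum_gX_g,\qquad \hat V=\frac1{n'^2}\sum_gX_g^2. \tag{8}$$

Neither the design nor the weights involve the study variable.

## 3 ASYMPTOTIC PROPERTIES

We consider a sequence of populations and budgets with $n\to\infty$, and suppress its index. The assumptions are listed in the Appendix. Apart from the model of Section 2, they require that $\beta<d/2$ and $n=o(N^{2\beta/d})$. The lower bounds also require that the frame not be too concentrated.

**Theorem 1.** *Assume (A1)–(A2), (B1)–(B2) and (C1). For every fixed number of waves $W$,*

$$n\,\mathcal R_W\ \to\ \frac1{c_W(\lambda)}. \tag{9}$$

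*If $\phi$ is known, or if the number of waves is unrestricted, the limit is $1/\lambda$. All three limits are unchanged when the $y_i$ are restricted to $\pm1$.*

The price of not knowing $\phi$ is therefore the variance factor $\lambda/c_W(\lambda)$.

**Corollary 1.** *The price in Theorem 1 satisfies $1<\lambda/c_W(\lambda)<5/2$ for all $\lambda\in(0,1)$ and $W\ge1$. For fixed $\lambda$, it is $1+O(W^2q^{2W})$ as $W\to\infty$. Moreover,*

$$c_1(1/2)=\frac{53-12\sqrt{15}}{24},$$

*which corresponds to a price of $1.839\ldots$*

**Remark 1.** The limit (9) does not depend on the dimension, the smoothness or the Hölder constant. The lower bound is also local. Its proof uses only propensities within $\varepsilon_n$ of the constant $\lambda$, where $\varepsilon_n$ is any sequence with $\sqrt n\,\varepsilon_n\to\infty$. Prior knowledge of $\phi$ to any accuracy short of $n^{-1/2}$ therefore leaves the price unchanged.

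**Remark 2.** Theorem 1 quantifies the value of matched substitution. At $\lambda=1/2$, evaluating (4) for two waves gives a price of about 1.35, with the plans $(1,3)$ and $(2,5)$. No fixed number of waves brings the price down to one.

The upper bound in Theorem 1 comes from the next result, which holds for arbitrary frames.

**Theorem 2.** *Assume (A1)–(A2) and (B1)–(B2), and put $\mu_2=N^{-1}\sum_iy_i^2$. For every $\varepsilon>0$, the constants $\delta$ and $\eta$ can be chosen so that the strategy of Section 2 eventually has budget $n$ and, uniformly over frames, $y\in\mathcal Y$ and $\phi\in\Phi$,*

$$\mathrm E\,\hat y_w-\bar y=o(n^{-1/2}),\qquad n\,\mathrm E(\hat y_w-\bar y)^2\le\Big\{\frac1{c_W(\lambda)}+\varepsilon\Big\}\mu_2+o(1). \tag{10}$$

*Along any sequence with $\liminf\mu_2>0$,*

$$\frac{\hat y_w-\bar y}{\hat V^{1/2}}\xrightarrow{\mathcal L}\mathcal N(0,1). \tag{11}$$

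**Remark 3.** The lower bound allows designs and estimators tailored to one study variable. Theorem 2 shows that nothing is lost, in the minimax sense, by using one set of weights for all of them. The construction is intended to establish attainability. Its weights may be negative, and we make no claim about small samples.

We next show that the main features of the strategy are necessary.

**Theorem 3.** *Assume the conditions of Theorem 1.*

*i) For one-wave strategies with budget $n$ whose joint inclusion probabilities satisfy $\max_{i\ne j}\pi_{ij}=O(n^2/N^2)$, the maximum risk multiplied by $n$ tends to infinity.*

*ii) Let $\lambda=1/2$, and take any one-wave strategies with budget $n$ whose maximum risk is $\{1+o(1)\}\mathcal R_1$. Fix $\gamma\in(1/d,\,1/(2\beta))$ and lay a uniformly shifted grid of cubes of side $n^{-\gamma}$, independently of the sample. Let $np_M$ be the expected number of sampled units in cubes that contain exactly $M$ sampled units. Then*

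$$p_2\to5-\frac{18}{\sqrt{15}}=0.352\ldots,\qquad p_3\to\frac{18}{\sqrt{15}}-4=0.647\ldots$$

*iii) If (A1) is replaced by $n\le N$ and $n/N^{2\beta/d}\to\infty$, then $n\mathcal R_W\to\infty$, even with unrestricted waves.*

**Remark 4.** Part (i) is a design-based counterpart of the impossibility result of Robins et al. (2009). It covers simple random sampling, proportional stratified sampling, and the bounds on inclusion probabilities assumed by Da Silva and Opsomer (2008). Part (iii) shows that the order of the frame size in (A1) cannot be reduced. We do not determine the constant when $n$ is of exact order $N^{2\beta/d}$, or when $\beta\ge d/2$.

Finally, the effective response probability takes the place of the actual one in the formula for optimal allocation.

**Corollary 2.** *Suppose there is a fixed number of strata, with population shares tending to $P_j>0$. Let each satisfy the conditions of Theorem 1 with its own propensity function, lower bound $\lambda_j$ and fourth-moment bound $\sigma_j^4>0$. For $W$ waves and total budget $n$,*

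$$n\,\mathcal R_W\to\Big(\sum_j\frac{P_j\sigma_j}{\sqrt{c_W(\lambda_j)}}\Big)^2 .$$

*Allocating the budget in proportion to the terms of this sum is asymptotically optimal.*

## A APPENDIX

### A.1 Assumptions

The constants $d,\beta,L,\lambda$ and $\kappa$ are fixed, and $|x|$ denotes the maximum norm. For the budget and the study variable, we assume:

(A1) $n\to\infty$ and $n=o(N^{2\beta/d})$.

(A2) $y\in\mathcal Y$, that is, $N^{-1}\sum_iy_i^4\le1$.

For the response mechanism, we assume:

(B1) The $R_i$ satisfy (1) and are independent of one another and of the statistician's randomization.

(B2) $0<\beta<d/2$ and $\phi\in\Phi$. With $k=\lceil\beta\rceil-1$ and $L>0$, the class $\Phi$ consists of all $k$ times continuously differentiable functions $\phi:[0,1]^d\to[\lambda,1]$ whose partial derivatives of orders $1,\dots,k$ are bounded by $L$, and whose derivatives of order $k$ are Hölder continuous with exponent $\beta-k$ and constant $L$.

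For the frame, the lower bounds use:

(C1) Whenever $h^d\ge1/(2\kappa N)$, at most $\kappa N^2h^d$ ordered pairs $i\ne j$ satisfy $|x_i-x_j|\le h$.

If the $x_i$ are drawn independently from a bounded density, (C1) holds for large $\kappa$ with probability tending to one. Indeed, the pair count has mean $O(N^2h^d)$ and variance $O(N^2h^d+N^3h^{2d})$, and Chebyshev's inequality can be applied at the $O(\log N)$ relevant dyadic radii.

Note that (A1) and (B2) imply $(\log N)^2/N=o(1/n)$.

### A.2 Proofs of the results in Section 3

**Proof of Theorem 1:** Theorem 2 gives $\limsup n\mathcal R_W\le1/c_W(\lambda)$, because $\mu_2\le1$.

For the lower bound, fix $t$ and $\varepsilon$, and let $h=n^{-\gamma}$ with $1/d<\gamma<1/(2\beta)$. Then $nh^d\to0$, $\sqrt n\,h^\beta\to\infty$ and, by (A1), $Nh^d\to\infty$. Apply Lemma 4 to a grid of cubes of side $h$. In the notation of that lemma, the core share $a$ has mean $(1-\varepsilon)^d$ over a uniform shift of the grid, so some shift has $a\ge(1-\varepsilon)^d$. For every shift, (C1) gives

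$$\sum_Aa_A^2\le N^{-1}+\kappa h^d=o(1/n). \tag{12}$$

Lemma 4(i) now yields

$$\liminf n\mathcal R_W\ge\frac{(1-\varepsilon)^{2d}}{\sup_\tau J_\tau(t)+\varepsilon}.$$

Letting $\varepsilon\to0$ and optimizing over $t$ proves (9).

In the same way, Lemma 4(iii) gives the lower bound $1/\lambda$ for any number of waves, even with $\phi$ known. When $\phi$ is known, Bernoulli sampling at rate $n/N$ with weights $1/(n\phi_i)$ has risk at most $1/(n\lambda)$. With unrestricted waves, the upper bound follows from (9), since $c_W(\lambda)\to\lambda$ by the next proof. Finally, Lemma 4 uses only populations with $y_i=\pm1$. □

**Proof of Corollary 1:** We use only the definition (4). Write $M=M_W$. Since $e_\tau\ge\sum_{j<M}q^j$, we have $H_M(0)/e_\tau\le\lambda$. For $t>0$,

$$H_M(t)\le H_M(0)-2tMq^{M-1}.$$

Only finitely many plans have $e_\tau\le2/\lambda$, because $M_j-M_{j-1}\le e_\tau q^{-M_{j-1}}$. For these plans, $H_M(t)/e_\tau\le\lambda-bt$ with a common $b>0$. For all others, $H_M(t)/e_\tau\le\lambda/2$. Taking $t$ small gives $c_W<\lambda$.

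The plan $(M,\dots,M)$ shows that $c_W\ge\min_tJ_M(t)$. Let $\rho_0=q^M$, $\rho_1=M\lambda q^{M-1}$ and $\rho_2=1-\rho_0-\rho_1$. Then

$$MJ_M(t)=1-\rho_0-2tMq^{M-1}+t^2\frac{M(1-\rho_1)}{\lambda q},$$

whose minimum is $\rho_2/(\rho_0+\rho_2)$. For $M\ge2$ and $u=M\lambda$, it follows that

$$\lambda/c_W\le u(1+\rho_0/\rho_2).$$

If $\lambda\ge1/2$, the choice $M=2$ gives $2(\lambda^2+q^2)/\lambda\le2$. If $\lambda<1/2$, choose $M$ with $5/4\le u\le7/4$. Then $z=1/M\le1/3$ and $q\le1-5z/4$, which imply $q^2\le1-z$ and $q^3\le(1-z)(1-2z)$. Hence

$$\frac{\rho_2}{\rho_0}\ge\binom M2\frac{\lambda^2}{q^2}+\binom M3\frac{\lambda^3}{q^3}\ge\frac{u^2}2+\frac{u^3}6 .$$

The price is therefore at most $u+6/(3u+u^2)$. This convex function is below $5/2$ at both $u=5/4$ and $u=7/4$.

For the plan $(1,2,\dots,W)$, we have $e_\tau=(1-q^W)/\lambda$ and

$$J_\tau(t)=\lambda-\frac{2Wq^{W-1}}{e_\tau}\,t+\Big(\frac1{\lambda q}-\frac{W^2q^{W-2}}{e_\tau}\Big)t^2.$$

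Its minimum is $\lambda-O(W^2q^{2W})$, which proves the second claim.

Now let $W=1$ and $\lambda=1/2$. Then

$$J_2(t)=2t^2-t+\tfrac38,\qquad J_3(t)=\tfrac52t^2-\tfrac12t+\tfrac7{24}.$$

These convex functions cross at $t_*=(\sqrt{15}-3)/6$, where $J_2'<0<J_3'$. Their common value is $(53-12\sqrt{15})/24=0.2718\ldots$, which is thus a lower bound for $c_1(1/2)$. At $t_*$ we have $J_1<0.252$, $J_4<0.262$ and $J_5<0.248$, while $J_M\le4t_*^2+1/6<0.252$ for $M\ge6$. The lower bound is therefore attained. □

**Proof of Theorem 2:** Let $\Delta=\max_i|\psi_i-\lambda|$ over the non-pilot units. We have $|\psi_i-\lambda|\le|\phi_i-\hat\phi_i|$, and $\phi$ varies by $O(n^{-\alpha})$ over a pilot cube. Since $2\alpha<1/8$, Hoeffding's inequality and a union bound show that $\Delta\le Cn^{-\alpha}$ outside an event of probability $O(n^{-2})$.

We condition on the pilot responses. On the exceptional event, the bounds below with $\Delta\le1$ give mean square error $O(1)$ and expected sample size $O(n)$. That event is therefore negligible, and we assume $\Delta\le Cn^{-\alpha}$. Choose $\eta$ so that $C_0\eta\le\delta$, with $C_0$ from Lemma 3.

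*Budget.* There are at most $N/G$ groups. By Lemma 3(iv), the expected sample size is at most

$$O(n^{1/4})+n'\{1+\delta+o(1)\}=\{1-\delta^2+o(1)\}\,n.$$

*Bias.* By Lemma 2, only $O(n^{1/4})$ units, including the pilot, belong to no group. By Hölder's inequality they contribute $O\{(n^{1/4}/N)^{3/4}\}=O(n^{-9/16})$ to $\bar y$. Lemmas 3(ii) and 2(iii) give

$$\mathrm E\,\hat y_w-\bar y=O\big(n^{-9/16}+n^{-K\alpha}+N^{-\beta/d}\big)=o(n^{-1/2}).$$

*Variance.* Put $s^2=n'^{-2}\sum_g\mathrm EX_g^2$ and $\|y_g\|^2=\sum_{i\in g}y_i^2$. By Lemma 3(iii),

$$n's^2\le\{1/c_W+2\delta+o(1)\}\,\mu_2. \tag{13}$$

Say that a unit is *attached* to $g$ if it lies in $g$ or in one of its reference sets. Two groups *overlap* if some unit is attached to both. By Lemma 2(ii), each group overlaps $O(\log^2N)$ others. If $g$ and $g'$ do not overlap, $X_g$ and $X_{g'}$ are independent. If they are distinct and overlap, independent selection and bounded weights give

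$$|\mathrm{Cov}(X_g,X_{g'})|\le C(n/N)^2\|y_g\|\,\|y_{g'}\|.$$

Hence $\mathrm{Var}(\hat y_w)\le s^2+O(N^{-1}\log^2N)=s^2+o(1/n)$. Together with (13), this proves (10) for small $\delta$.

*Normality.* The ungrouped units contribute $o(1)$ to $\mu_2$, by the Cauchy–Schwarz inequality. If $\liminf\mu_2>0$, Lemma 3(iii) therefore shows that $s^2$ is of exact order $1/n$.

Let $\mathcal F$ be generated by the $Z_i$ of all non-pilot units. Given $\mathcal F$, the $X_g$ are independent. For $p=1,2,4$, the moment $\mathrm E(X_g^p\mid\mathcal F)$ depends only on the units attached to $g$, and its absolute value is at most $C(n/N)\|y_g\|^p$. Using the overlap bound and $\sum_g\|y_g\|^4=O(N)$, we get

$$\mathrm{Var}\{\mathrm E(\hat y_w\mid\mathcal F)\}=O\Big(\frac{\log^2N}{N}\Big),\qquad \mathrm{Var}\{\mathrm E(\hat V\mid\mathcal F)\}=O\Big(\frac{\log^2N}{n^2N}\Big),$$

$$\frac1{n'^2}\sum_g\{\mathrm E(X_g\mid\mathcal F)\}^2=O(N^{-1}),\qquad \frac1{n'^4}\sum_g\mathrm E(X_g^4\mid\mathcal F)=O(n^{-3}).$$

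The first three bounds give $\mathrm E(\hat y_w\mid\mathcal F)-\bar y=o_p(s)$. They also show that $\mathrm E(\hat V\mid\mathcal F)$ and $\mathrm{Var}(\hat y_w\mid\mathcal F)$ both equal $s^2\{1+o_p(1)\}$. The fourth verifies Lyapunov's condition given $\mathcal F$, and gives $\mathrm{Var}(\hat V\mid\mathcal F)=o(s^4)$. This proves (11). □

**Proof of Theorem 3:** (i) Use the grid from the proof of Theorem 1, and apply Lemma 4(ii) with $t=\lambda$. We have $J_1(\lambda)=0$ and $\sup_MJ_M(\lambda)<\infty$. By (C1), the expected number of sampled units sharing a cube with another sampled unit is $O(n^2h^d)=o(n)$. Thus $\mathcal I=o(n)$, and the claim follows from (12).

(ii) Write $c=c_1(1/2)$, and fix $t$ and $\varepsilon$. By Lemma 4(ii), (12) and the assumption on the risk, $\mathcal I/n\ge a^2c-o(1)$ uniformly over shifts of the grid. Average over the shift, use $\mathrm Ea^2\ge(1-\varepsilon)^{2d}$, and let $\varepsilon\to0$. This gives

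$$\liminf\sum_Mp_MJ_M(t)\ge c\quad\text{for every }t. \tag{14}$$

We know that $\sum_Mp_M\le1$, that $J_2(t_*)=J_3(t_*)=c$, and that $J_M(t_*)<0.262<c$ for all other $M$. Hence $p_2+p_3\to1$.

For fixed $t$, the $J_M(t)$ are bounded in $M$. So (14) shows that any limit point satisfies $p_2J_2(t)+p_3J_3(t)\ge c$ for all $t$, with equality at $t_*$. Differentiation gives $p_2(4t_*-1)+p_3(5t_*-\tfrac12)=0$, which determines the stated limits.

(iii) Let $h^d=1/(2\kappa N)$, so that $\sqrt n\,h^\beta\to\infty$. By (C1), at least $N/2$ units have no other unit within distance $h$. The cubes of side $h$ centered at these units are disjoint and contain one unit each. Apply Lemma 4(iv), with $a\ge1/2$ and $\sum_Aa_A^2\le1/N\le1/n$. □

**Proof of Corollary 2:** Write $c_j=c_W(\lambda_j)$. Applying Theorem 2 independently within strata, with the stated allocation, gives the upper bound.

For the lower bound, use the construction of Lemma 4 in all strata at once. In stratum $j$, take the grid from the proof of Theorem 1 and a value of $t$ that attains (4) to within $\varepsilon$. Replace $\theta$ by $\theta/\sqrt{c_j}$, and multiply $y$ by $\sigma_j$. The bound (17) holds cube by cube, so the total information about $\theta$ is at most $\{1+O(\varepsilon)+o(1)\}n$. Up to a known constant and an error of mean square $o(1/n)$, the target is $\theta$ times a slope of at least $(1-\varepsilon)^d\sum_jP_j\sigma_j/\sqrt{c_j}-o(1)$. The last step of the proof of Lemma 4 then gives the result. □

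### A.3 Lemmas

**Lemma 1.** *For every $K\ge2$ and $\delta>0$, there are finitely many plans $\tau$, rates $r_\tau>0$ and functions $f_\tau$, vanishing when $S=0$, that satisfy (5).*

**Proof of Lemma 1:** A possible record $z=(z_1,\dots,z_T)$ has probability $p_\psi(z)=\psi^S(1-\psi)^{T-S}$. Write

$$\frac{p_\psi(z)}{p_\lambda(z)}=\prod_{i=1}^T\Big\{1+(\psi-\lambda)\frac{z_i-\lambda}{\lambda q}\Big\}=\sum_{j\ge0}(\psi-\lambda)^j\ell_j(z).$$

Let $\ell=(\ell_0,\dots,\ell_{K-1})'$, where $\ell_0=1$. For $m\ge K$, define

$$\mathbf I_\tau=\frac{\mathrm E_\lambda[\ell\ell'\,1\{S\ge1\}]}{e_\tau},\qquad c^{(m)}=\min_{v\in\mathbb R^K:\ v_0=1}\ \ \max_{\tau:\ M_W\le m}v'\mathbf I_\tau v.$$

The matrix for the plan $(K,\dots,K)$ is positive definite. To see this, suppose $v'\mathbf I_\tau v=0$. Then the functional $F\mapsto\sum_jv_jF^{(j)}(\lambda)/j!$ annihilates $\psi^S(1-\psi)^{K-S}$ for $S=1,\dots,K$. These polynomials span the multiples of $\psi$ of degree at most $K$. Since $\lambda\ne0$, the first $K$ Taylor coefficients of such a multiple at $\lambda$ can be prescribed freely, so $v=0$.

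It follows that the minimum is attained and positive. The sequence $c^{(m)}$ is nondecreasing, and it is at most one, as $v=(1,0,\dots,0)'$ shows. Let $c^*$ be its limit. The sets

$$\Big\{v:\ v_0=1,\ \max_{\tau:\ M_W\le m}v'\mathbf I_\tau v\le c^*\Big\}$$

are nonempty, compact and decreasing in $m$. They therefore have a common point $v$.

For the plan $(M,\dots,M)$, the $\ell_j$ are orthogonal, with $\mathrm E_\lambda\ell_j^2=\binom Mj(\lambda q)^{-j}$. Removing the record with $S=0$ gives

$$Mc^*\ge\sum_{j<K}v_j^2\binom Mj(\lambda q)^{-j}-O(M^{2K}q^M).$$

Letting $M\to\infty$ forces $v_j=0$ for all $j\ge2$. Write $v_1=-t$.

For any plan, Wald's identities give $\mathrm E_\lambda\ell_1=0$ and $\mathrm E_\lambda\ell_1^2=e_\tau/(\lambda q)$. When $S=0$, we have $\ell_1=-M_W/q$. Consequently,

$$v'\mathbf I_\tau v=\frac{\mathrm E_\lambda[(1-t\ell_1)^2\,1\{S\ge1\}]}{e_\tau}=J_\tau(t). \tag{15}$$

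Thus $c^*\ge c_W(\lambda)$, and we can fix $m$ with $1/c^{(m)}\le1/c_W(\lambda)+\delta$.

Let $v^*$ attain $c^{(m)}$. The function $\sum_\tau p_\tau v'\mathbf I_\tau v$ is convex in $v$ and linear in the probability vector $p$ on the plans with $M_W\le m$. By the minimax theorem, there is a $p$ for which $\mathbf I=\sum_\tau p_\tau\mathbf I_\tau$ satisfies $\inf_{v_0=1}v'\mathbf Iv=c^{(m)}$. The vector $v^*$ attains this infimum, so $\mathbf Iv^*=c^{(m)}(1,0,\dots,0)'$. For the plans with $p_\tau>0$, set

$$r_\tau=p_\tau/e_\tau,\qquad f_\tau=1\{S\ge1\}\,\ell'v^*/c^{(m)}.$$

Then $\sum_\tau r_\tau e_\tau=1$ and $\sum_\tau r_\tau\mathrm E_\lambda f_\tau^2=1/c^{(m)}$. For $j<K$, the $j$-th Taylor coefficient at $\lambda$ of the polynomial $\sum_\tau r_\tau\mathrm E_\psi f_\tau$ is $(\mathbf Iv^*)_j/c^{(m)}=1\{j=0\}$. This proves (5). □

**Lemma 2.** *Assume (A1)–(A2) and (B2), and fix $G$ and $\eta$. For every frame there are groups and reference sets as described in Step 2, including (6), such that:*

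*i) all but $O(n^{1/8})$ non-pilot units belong to a group;*

*ii) each reference set has at most $D=\binom{d+k}{k}$ units, and each unit is attached to $O(\log^2N)$ groups;*

*iii) $N^{-1}\sum_g\sum_{i\in g}|y_i|h_g^\beta=O(N^{-\beta/d})$.*

*The bounds are uniform over frames and $y\in\mathcal Y$.*

**Proof of Lemma 2:** We first extract one group from any block of $N_0=GD+G\lceil2D/\eta\rceil^{GD}$ units lying in a cube of side $h$.

Let $\mathbf v(x)\in\mathbb R^D$ list the monomials of degree at most $k$. Among the vectors $\mathbf v(x_i)$ of the block, choose a basis of their span with maximal volume. By Cramer's rule, every vector of the block has coordinates in $[-1,1]$ in this basis. Set the basis units aside and repeat, until $G$ disjoint bases have been chosen.

Each remaining unit has at most $GD$ coordinates in all. By the pigeonhole principle, some $G$ of these units agree to within $\eta/D$ in every coordinate. They form the group $g$, and we label the bases $B_j$, $j\in g$. Subtracting coordinates gives

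$$\mathbf v(x_i)-\mathbf v(x_j)=\sum_{l\in B_j}b_{ijl}\mathbf v(x_l),\qquad \sum_l|b_{ijl}|\le\eta.$$

On the cube, $\phi$ is within $Ch^\beta$ of a polynomial of degree at most $k$. This proves (6).

Let the pilot cubes have side $2^{-m_0}$, and choose $m_1\ge m_0$ with $2^{dm_1}$ of order $N$. Process the levels $m=m_1,m_1-1,\dots,m_0$ as follows. In each dyadic cube of side $2^{-m}$, form as many disjoint blocks of $N_0$ ungrouped non-pilot units as possible. Extract one group from each block, with $h_g=2^{-m}$. All other units, including the reference units, stay ungrouped. Repeat such rounds until each cube has fewer than $N_0$ ungrouped units.

After level $m$, fewer than $N_02^{dm}$ units are ungrouped, which gives (i). In every cube still being processed, a round groups a fraction at least $G/(2N_0)$ of the ungrouped units. There are therefore $O(\log N)$ rounds per level. A unit is attached to at most one group per round, which gives (ii). Finally, since $4\beta/3<d$,

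$$\sum_gG\,h_g^{4\beta/3}\le N2^{-4\beta m_1/3}+\sum_{m<m_1}N_02^{d(m+1)}2^{-4\beta m/3}=O\big(N^{1-4\beta/(3d)}\big).$$

Hölder's inequality and (A2) give (iii). □

**Lemma 3.** *Assume (B1)–(B2) and condition on the pilot. Let $\Delta=\max_i|\psi_i-\lambda|$, and let $\mathrm E^\tau$ denote expectation given that $g$ is selected with plan $\tau$. There is a constant $C_0$, not depending on $\eta$, such that:*

*i) $|w_i|\le C_0$;*

*ii) $G\sum_\tau r_\tau\mathrm E^\tau w_i=1+O(\Delta^K+h_g^\beta)$ for $i\in g$;*

*iii) $G\sum_\tau r_\tau\mathrm E^\tau X_g^2\le\{1/c_W+\delta+C_0(\eta+\Delta)\}\|y_g\|^2$, and the left side is at least $\|y_g\|^2/C_0$ when $\Delta\le\min(\lambda,q)/2$;*

*iv) the number $T_g$ of units required by $g$ satisfies $\sum_\tau r_\tau\mathrm E^\tau T_g\le1+C_0(\eta+\Delta)$.*

**Proof of Lemma 3:** (i) The $Q_i$ range over a finite family of polynomials that does not depend on $\eta$. They are bounded and Lipschitz on $[-1,2]^{G-1}$, and $|\zeta_{ij}|\le\eta$.

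(ii) Within a pilot cube, $\psi_i$ is a fixed multiple of $\phi_i$, with factor at most one. So (6) gives $\mathrm E(Z_j+\zeta_{ij})=\psi_i+O(h_g^\beta)$. The variables $Z_i$ and $Z_j+\zeta_{ij}$, $j\ne i$, involve disjoint sets of units and are independent. Averaging (7) over $\xi_g$ and using multilinearity, the mean of $w_i$ for a given ordering is

$$\psi_iQ_i(\psi_i,\dots,\psi_i)+O(h_g^\beta).$$

The leading term is the mean of $u_i$ in a group whose units all have propensity $\psi_i$. In such a group, the random ordering makes all members' means equal, and $\sum_ju_j=f_\tau$. The leading term therefore averages to $\mathrm E_{\psi_i}f_\tau/G$. Now apply (5).

(iii) and (iv) Consider first the ideal case, in which $\xi_g=0$ and all $\psi_j=\lambda$. Then $\mathrm E^\tau T_g=e_\tau$. Given the record, $X_g$ is $f_\tau$ times the mean of $y$ over a uniformly random subset of $g$ of size $S$. For $1\le S<G$, the second moment of this mean is at most $\|y_g\|^2/G$, by Jensen's inequality. It equals

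$$\frac{(G-S)\|y_g\|^2+(S-1)\big(\sum_{i\in g}y_i\big)^2}{S\,G(G-1)},$$

so it is at least $\|y_g\|^2/G^3$. Together with (5), which also shows that some $f_\tau$ is nonzero, this proves the claims in the ideal case.

The actual law of $(\xi_g,Z)$ is within $\eta+G\Delta$ of the ideal law in total variation. Moreover, $X_g^2\le C\|y_g\|^2$ and $T_g\le G+GD$, with constants free of $\eta$. This gives the upper bounds. If $\Delta\le\min(\lambda,q)/2$, each ideal outcome has actual probability at least $2^{-G-1}$ times its ideal probability, which gives the lower bound. □

**Lemma 4.** *Assume (B1)–(B2). Fix $t\in\mathbb R$ and $\varepsilon\in(0,1)$, and let $h\to0$ with $\sqrt n\,h^\beta\to\infty$. Take any family of disjoint cubes $A$ of side $h$. Call the concentric cube of side $(1-\varepsilon)h$ the core of $A$. Let $a_A$ be the fraction of the population in that core, and put $a=\sum_Aa_A$. The maximum risk $\rho$, over $y\in\{\pm1\}^N$ and $\phi\in\Phi$, of any strategy with budget $n$ satisfies*

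$$\sqrt\rho+\Big(\sum_Aa_A^2\Big)^{1/2}\ge\frac a{\sqrt{\mathcal I+o(n)}},$$

*uniformly over families and strategies, where one may take:*

*i) $\mathcal I=n\{\sup_\tau J_\tau(t)+\varepsilon\}$, if the design has a fixed number $W$ of waves;*

*ii) $\mathcal I=\sum_MJ_M(t)\,n_M$, if it has one wave and $n_M$ is the expected number of sampled units in cubes containing exactly $M$ sampled units;*

*iii) $\mathcal I=n\lambda$, for any number of waves, even if $\phi\equiv\lambda$ is known;*

*iv) $\mathcal I=0$, for any number of waves, if each cube contains at most one population unit.*

**Proof of Lemma 4:** *The prior.* Choose $\theta_n=o(h^\beta)$ with $\sqrt n\,\theta_n\to\infty$, and put $\lambda_n=\lambda+|t|\theta_n$. Let $\chi_A$ be a translated and rescaled copy of a fixed smooth function with values in $[0,1]$, equal to one on the core of $A$ and supported in the interior of $A$.

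Given $|\theta|\le\theta_n$, draw independent signs $Y_A$ with mean $\theta$. Set $y_i=Y_A$ on the core of $A$, set $y_i=1$ outside the cores, and let

$$\phi=\lambda_n-t\theta\sum_AY_A\chi_A.$$

The perturbation has Hölder norm $O(\theta_nh^{-\beta})=o(1)$, so $\phi\in\Phi$ for large $n$. Also,

$$\mathrm E_\theta\{\bar y-(1-a)-a\theta\}^2\le\sum_Aa_A^2.$$

*A more informative experiment.* Give each cube a sequence of variables that, given $Y_A$, are independent Bernoulli($\lambda_n-t\theta Y_A$). Different cubes are independent. Reading a one also discloses $Y_A$.

Whenever the design selects a unit $i$ in $A$, read the next variable of that cube. Use it as $R_i$ with probability $\chi_A(x_i)$, and otherwise use an independent Bernoulli($\lambda_n$) variable. Units outside the cubes also receive Bernoulli($\lambda_n$) responses. The value $Y_A$ is available whenever a core unit responds. This procedure reproduces the joint law of the survey data and the signs.

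Let $\omega$ collect all external randomization, whose law does not depend on $\theta$. We bound the Fisher information in $\omega$ and the reads. Order the reads by wave, and in a fixed way within waves. Given the past, the law of the next read depends only on the earlier reads of the same cube. The score increments are martingale differences. The information is therefore the expected sum, over reads, of their conditional informations.

*Information from one cube.* A read made after $Y_A$ has been disclosed has conditional information $t^2/(\lambda q)+o(1)$. Let $\iota_j$ be the conditional information of a read that follows $j$ zeros, and let $q_j$ be the probability that the first $j$ variables are zeros. For large $n$,

$$(q/2)^j\le q_j\le q^j,\qquad \iota_j\le C(1+j)^2.$$

For the second bound, note that the probability of a history of at most $j+1$ reads is a sum of at most two products of at most $j+2$ factors. Each factor is affine in $\theta$, has bounded slope and is bounded away from zero. For fixed $j$, uniformly in $|\theta|\le\theta_n$, we have $q_j\to q^j$ and $\iota_j\to\iota_j^0$, the value at $\theta=0$ and $\lambda_n=\lambda$.

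Fix $A$, and condition on $\omega$ and on all variables of the other cubes. The rule for reading $A$ is then deterministic. Let $M_1\le M_2\le\cdots$ be its cumulative numbers of reads, by wave, when only zeros appear, and let $M$ be the last of them. If $M=0$, the cube is never read. Otherwise the conditional expected number of reads, denoted by $\bar T$, is at least one.

A read follows $j$ initial zeros with probability $q_j1\{j<M\}$. The cube therefore contributes

$$\sum_{j<M}q_j\iota_j+\Big\{\frac{t^2}{\lambda q}+o(1)\Big\}\Big(\bar T-\sum_{j<M}q_j\Big).$$

By dominated convergence, uniformly in the rule and in $\theta$, this equals

$$\Big\{\frac{t^2}{\lambda q}+o(1)\Big\}\bar T+\sum_{j<M}q^j\Big(\iota_j^0-\frac{t^2}{\lambda q}\Big).$$

To identify the last sum, consider the rule that always makes $M$ reads, at $\theta=0$ and $\lambda_n=\lambda$. Its score is $Y_A(1-t\ell_1)1\{S\ge1\}$, because the probability of $M$ zeros is even in $\theta$. By the second equality in (15), its information is $MJ_M(t)$. The sum is therefore $H_M(t)$, and the contribution of the cube is

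$$\Big\{\frac{t^2}{\lambda q}+o(1)\Big\}\bar T+H_M(t). \tag{16}$$

*The four cases.* In case (i), $\tau=(M_1,\dots,M_W)$ is a plan, and

$$\bar T\ge\sum_{j=1}^W(M_j-M_{j-1})\,q_{M_{j-1}}.$$

If $\bar T\ge1/\varepsilon$, then $H_M(t)\le1\le\varepsilon\bar T$. Otherwise, the inequality $q_j\ge(q/2)^j$ bounds $M_1,\dots,M_W$ successively by constants, and so $\bar T\ge\{1-o(1)\}e_\tau$. Also, $\sup_\tau H_{M_W}(t)/e_\tau$ is positive, since $H_M(t)\to1$ as $M\to\infty$. In both situations, (16) is at most

$$\Big\{\sup_\tau J_\tau(t)+\varepsilon+o(1)\Big\}\bar T. \tag{17}$$

In case (ii), $\bar T=M$, and (16) equals $M\{J_M(t)+o(1)\}$.

In case (iii), take $t=0$, so that $\phi\equiv\lambda$. Then $\bar T\ge\sum_{j<M}q^j=H_M(0)/\lambda$, and (16) is at most $\{\lambda+o(1)\}\bar T$.

In case (iv), take $t=\lambda$. Then $\bar T=M=1$, and (16) equals $J_1(\lambda)+o(1)=o(1)\bar T$.

Now remove the conditioning and sum over cubes. The expected total number of reads is at most $n$. In every case, the information is thus at most $\mathcal I+o(n)$, uniformly in $\theta$.

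*Conclusion.* Give $\theta$ the density $\theta_n^{-1}\cos^2\{\pi\theta/(2\theta_n)\}$ on $[-\theta_n,\theta_n]$, whose Fisher information is $\pi^2/\theta_n^2=o(n)$. The van Trees inequality (Gill and Levit 1995) bounds the Bayes mean square error of any estimator of $\theta$ from below by the reciprocal of the sum of the prior information and the average experimental information. It applies because the prior density vanishes at the endpoints and, given $\omega$, the sample space is finite with probabilities that are positive polynomials in $\theta$.

If $a>0$, apply it to $\{\hat y-(1-a)\}/a$ to obtain

$$\mathrm E\{\hat y-(1-a)-a\theta\}^2\ge\frac{a^2}{\mathcal I+o(n)}.$$

Minkowski's inequality completes the proof. The case $a=0$ is trivial. □
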